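\documentclass[12pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}

\begin{document}

\title{A short proof that one-bit feedback suffices for upper confidence bound policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vial, Shakkottai, and Srikant showed that an upper confidence bound policy can be run on one bit of feedback per arm pull with no asymptotic increase in regret. We give a short proof of their theorem by counting the rounds in which the largest index exceeds a given level. At a level just below the best mean, this count leads to an upper bound on the pulls of each suboptimal arm. At a level just above, the same count leads to the matching lower bound. The argument treats one-bit and full-reward feedback together, so it also shows that the ratio of the two regrets converges to one.
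\end{abstract}

\section{Introduction}

In the multi-armed bandit (MAB) problem, a learner repeatedly chooses one of $K$ arms and observes a random reward. When rewards are measured by remote devices, it may be too costly to report them exactly. Vial, Shakkottai, and Srikant \cite{vial} model this situation with a \textit{leader}, who chooses the arms, and one \textit{follower} per arm, who sees that arm's $[0,1]$-valued rewards and returns a single bit after each pull.

Starting from an \textit{upper confidence bound} (UCB) policy with decision function $g$, they construct a \textit{message policy} $\pi^m$ for the followers and an \textit{arm policy} $\pi^a(g)$ for the leader. Their main theorem \cite[Theorem 1]{vial} compares the resulting regret after $n$ rounds with the regret $\tilde R_n(g)$ of the UCB policy that sees every reward:
\begin{equation}\label{eqOriginal}
\limsup_{n\to\infty} R_n(\pi^a(g),\pi^m)/\tilde R_n(g)\le 1 .
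\end{equation}
The proof in \cite{vial} analyzes the two policies separately. The upper bound for the one-bit policy rests on explicit estimates for the coding scheme, obtained through four auxiliary propositions. The lower bound for the full-reward policy introduces three families of events, relates them by contradiction, and bounds two further sums of tail probabilities.

\subsection{Our contributions}

We prove \eqref{eqOriginal} with one analysis that covers both policies. It follows the largest index $W_t$ in round $t$, and it is simpler in two ways.

First, the lower bound is deduced from the count that gives the upper bound. Lemma \ref{lemCount} bounds how often an arm is pulled while $W_t$ exceeds a level $y$. The usual choice of $y$ is slightly below the best mean. If we take $y$ slightly \textit{above} the best mean and sum over the arms, we find that $W_t>y$ in only $o(n)$ of the first $n$ rounds, on average. Hence all indices are at most $y$ in some late round, and an index can only be that small if its arm has been pulled often. This replaces the event analysis of \cite{vial}, and we never have to estimate the number of pulls of the best arm.

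Second, we need no explicit estimates for the coding scheme. It is enough that the leader's estimate uses all but a vanishing fraction of the samples and is rounded up by a vanishing amount. Full-reward feedback has these properties trivially.

As a result, both policies obey the same upper and lower bounds, arm by arm, and the ratio in \eqref{eqOriginal} converges to $1$ (Theorem \ref{thmMain}). The only probabilistic tools are the inequalities of Markov and Hoeffding and the strong law of large numbers. Our hypotheses are those used in \cite{vial}; one of them is printed there without an endpoint that the theorem needs (see Remark \ref{remEndpoint}). We do not rederive the finite-horizon bounds of that paper.

\subsection{Related work}

We know of no other proof of \eqref{eqOriginal}. Later papers on bandits with few bits of feedback have different goals, such as preserving regret up to a constant factor \cite{hanna} or identifying a best arm \cite{lau,luong}.

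Several of our ingredients are known. Lemmas \ref{lemCount} and \ref{lemOptimism} adapt the two halves of the standard analysis of \texttt{KL-UCB} \cite{garivier}, in the form given in \cite[Chapter 10]{lattimore}, on which \cite{vial} also builds. From \cite{vial} we take the ideas of looking at the last $\delta n$ rounds and of ruling out small sample sizes through Assumption \ref{assUpper}. Cowan and Katehakis \cite{cowan} and Fan and Glynn \cite{fan} use the strong law to bound pull counts from below for particular indices with full rewards; like \cite{vial}, they first show that the best arm receives almost all pulls. See also \cite{boone} for general index policies. Han, Khamaru, and Zhang \cite{han} describe UCB policies through a common level of the indices, and use it to obtain precise regret formulas for \texttt{UCB1} with Gaussian rewards. Our use of $W_t$ is in the same spirit.

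\section{Preliminaries}

\subsection{Formal definition of the setting}

Fix $K\ge2$ and write $[K]=\{1,\dots,K\}$. The $s$-th pull of arm $k$ yields the reward $X_{k,s}$, where $X_{k,1},X_{k,2},\dots$ are i.i.d.\ with law $\nu_k$ on $[0,1]$ and mean $\mu_k$. As in \cite{vial}, we assume $0<\mu_K\le\dots\le\mu_2<\mu_1<1$. Put $\Delta_k=\mu_1-\mu_k$ and $\hat\mu_{k,s}=(X_{k,1}+\dots+X_{k,s})/s$.

A \textit{decision function} is a sequence $g$ of maps $g_t:[0,1]\times\N\to[0,\infty)$, $t\in\N$. The full-reward policy pulls each arm once. In each round $t>K$, it then pulls an arm $k$ with the largest \textit{index} $g_t(\hat\mu_{k,s},s)$, where $s$ is the number of earlier pulls of $k$. Ties may be broken by any rule. Let $\tilde T_k(n)$ be the number of pulls of $k$ in the first $n$ rounds under this policy, and let $T_k(n)$ be the same count for the one-bit policy of Section \ref{secAlg}. The two regrets are
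\begin{equation}\label{eqRegret}
R_n(\pi^a(g),\pi^m)=\sum_{k=2}^K\Delta_k\,\E T_k(n),\qquad
\tilde R_n(g)=\sum_{k=2}^K\Delta_k\,\E\tilde T_k(n).
\end{equation}

\subsection{Upper confidence bound (UCB) policies}

We recall the five assumptions of \cite{vial}, which are modeled on \texttt{UCB1} \cite{auer} and \texttt{KL-UCB} \cite{garivier}. Let
\[
f(t)=1+t(\log t)^2,\qquad d(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},
\]
with the usual conventions at $0$ and $1$.

\begin{ass}\label{assMono}
The value $g_t(x,s)$ is nondecreasing in $t$ and $x$, and nonincreasing in $s$.
\end{ass}

\begin{ass}\label{assLimit}
For fixed $t$ and $x\in(0,1)$, $g_t(x,s)\to x$ as $s\to\infty$.
\end{ass}

\begin{ass}\label{assUpper}
For all $t,s\in\N$ and $x\in[0,1]$, we have $g_t(x,s)\ge x$, and $s\,d(x,g_t(x,s))\ge\log f(t)$ whenever $g_t(x,s)<1$.
\end{ass}

The other two assumptions concern the sample size at which an index falls to a given level. This size is finite by Assumption \ref{assLimit}.

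\begin{defn}
For $0<x<y<1$, set $S_t(x,y)=\min\{s\in\N:g_t(x,s)\le y\}$.
\end{defn}

\begin{ass}\label{assSublinear}
For $0<x<y<1$, $S_t(x,y)=o(t)$ as $t\to\infty$.
\end{ass}

\begin{ass}\label{assCont}
For $0<x<y<1$ and every sequence $\delta_i\to0$ in $(0,\min\{x,1-y,\frac{y-x}2\})$,
\[
\lim_{i\to\infty}\lim_{t\to\infty}
\frac{S_t(x+\delta_i,y-\delta_i)}{S_{\ceil{(1-\delta_i)t}}(x-\delta_i,y+\delta_i)}=1 .
\]
\end{ass}

These assumptions are in force from now on. Since $d(p,q)$ grows when the interval $[p,q]$ is enlarged (Proposition \ref{propKL}), Assumption \ref{assUpper} gives, for $x\in[0,1]$ and $y\in(0,1)$,
\begin{equation}\label{eqKey}
g_t(x,s)\le y\quad\Rightarrow\quad x\le y\ \text{ and }\ \log f(t)\le s\,d(x,y)\le s\,d(0,y).
\end{equation}
In particular, $S_t(x,y)\to\infty$ as $t\to\infty$.

\begin{rem}\label{remEndpoint}
In \cite{vial}, Assumption \ref{assUpper} is printed for $x\in(0,1)$, with the stronger inequality $g_t(x,s)>x$. The case $x=1$ then follows by monotonicity. The case $x=0$ is used in \cite[Appendix B]{vial}, so we state it explicitly. It can be omitted if no $\nu_k$ has an atom at $0$, but in general \eqref{eqOriginal} is false without it. See Appendix \ref{appRemarks}.
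\end{rem}

\section{Algorithm}\label{secAlg}

The policies in this section are those of \cite{vial}.

\subsection{Message policy}

Each follower sends its bits in consecutive \textit{packets}. Packet $i$ has $\ell_i=\ceil{\log_2(i+1)}$ bits, so it is completed at pull $\tau(i)=\ell_1+\dots+\ell_i$ of the arm.\footnote{In \cite{vial}, $\tau(i)$ is defined as $1+(i+1)\ell_i-2^{\ell_i}$. This expression vanishes at $i=0$ and equals $1+(i+1)j-2^j$ for $2^{j-1}-1\le i\le 2^j-1$, so its increments are the $\ell_i$.} It encodes the empirical mean $x=\hat\mu_{k,\tau(i-1)+1}$ available when the packet starts. With $\Gamma_j(x)=\max\{\ceil{2^jx}-1,0\}$, its bits are
\[
b_j=\Gamma_j(x)-2\Gamma_{j-1}(x),\qquad j=1,\dots,\ell_i .
\]
These are the binary digits of $\Gamma_{\ell_i}(x)$.

\subsection{Arm policy}

Suppose arm $k$ has been pulled $s\ge1$ times, and let $i$ be its last completed packet, so that $\tau(i)\le s<\tau(i+1)$. This packet encodes the mean $x$ of the first $\eta(s)=\tau(i-1)+1$ rewards. The leader decodes it by the telescoping sum
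\begin{equation}\label{eqDecode}
\bar\mu_{k,s}=2^{-\ell_i}+\sum_{j=1}^{\ell_i}2^{-j}b_j=2^{-\ell_i}(\Gamma_{\ell_i}(x)+1)\in[x,x+2^{-\ell_i}]\cap(0,1].
\end{equation}
After pulling each arm once, the leader chooses
\begin{equation}\label{eqPolicy}
A_t\in\argmax_{k\in[K]}\ g_t\big(\bar\mu_{k,T_k(t-1)},\eta(T_k(t-1))\big),\qquad t>K .
\end{equation}
We need only the following fact about the coding scheme.

\begin{prop}\label{propCode}
There is a deterministic sequence $\epsilon_s\to0$ such that
\begin{equation}\label{eqCode}
1\le\eta(s)\le s,\qquad \eta(s)/s\to1,\qquad 0\le\bar\mu_{k,s}-\hat\mu_{k,\eta(s)}\le\epsilon_s .
\end{equation}
\end{prop}
\begin{proof}
With $i$ as above, $i\le s$, so $0\le s-\eta(s)\le\ell_i+\ell_{i+1}=O(\log s)$. Also $i\to\infty$ as $s\to\infty$, so by \eqref{eqDecode} we can take $\epsilon_s=2^{-\ell_i}$.
\end{proof}

\section{Results}

The lemmas below hold for every policy of the form \eqref{eqPolicy} whose deterministic sample sizes $\eta(s)$ and $[0,1]$-valued estimates $\bar\mu_{k,s}$ satisfy \eqref{eqCode}. \textit{This includes the full-reward policy}, for which $\eta(s)=s$ and $\bar\mu_{k,s}=\hat\mu_{k,s}$. Let $W_t$ be the maximum value in \eqref{eqPolicy}, and let
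\[
N_k(n,y)=\big|\{t: K<t\le n,\ A_t=k,\ W_t>y\}\big|
\]
count the pulls of arm $k$ made above level $y$. Asymptotic notation refers to $n\to\infty$ with all other parameters fixed.

We start with the count that is used in both directions. Note that it allows $k=1$.

\begin{lem}\label{lemCount}
If $k\in[K]$ and $\mu_k<x<y<1$, then $\E N_k(n,y)\le(1+o(1))\,S_n(x,y)$.
\end{lem}
\begin{proof}[Proof sketch]
An index above $y$ requires either an estimate above $x$, which is rare, or fewer than $S_n(x,y)$ samples. See Appendix \ref{appCount}.
\end{proof}

When $y$ is below the best mean, almost no rounds escape this count.

\begin{lem}\label{lemOptimism}
If $0<y<\mu_1$, then $\sum_{t>K}\P(W_t\le y)<\infty$.
\end{lem}
\begin{proof}[Proof sketch]
By \eqref{eqKey} and Hoeffding's inequality, the index of arm $1$ is at most $y$ with probability $O(1/f(t))$. See Appendix \ref{appOptimism}.
\end{proof}

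When $y$ is above the best mean, the count gives a lower bound.

\begin{lem}\label{lemLower}
If $k\ge2$ and $0<\delta<\min\{\mu_k,1-\mu_1\}$, then
\[
\P\big(T_k(n)\ge S_{\ceil{(1-\delta)n}}(\mu_k-\delta,\mu_1+\delta)\big)\to1 .
\]
\end{lem}
\begin{proof}[Proof sketch]
By Lemma \ref{lemCount}, the rounds with $W_t>\mu_1+\delta$ are too few to fill the last $\delta n$ rounds. In any other round, the index of arm $k$ is at most $\mu_1+\delta$. See Appendix \ref{appLower}.
\end{proof}

The lemmas place $\E T_k(n)$ and $\E\tilde T_k(n)$ between the same two bounds, and Assumption \ref{assCont} says that these bounds match. This gives \eqref{eqOriginal} in a stronger form.

\begin{thm}[Main result]\label{thmMain}
Under Assumptions \ref{assMono}--\ref{assCont}, $\E T_k(n)/\E\tilde T_k(n)\to1$ for every $k\ge2$. Consequently,
\[
\lim_{n\to\infty}\frac{R_n(\pi^a(g),\pi^m)}{\tilde R_n(g)}=1 .
\]
\end{thm}
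\begin{proof}
This is carried out in Appendix \ref{appMain}.
\end{proof}

\begin{rem}\label{remCodes}
The theorem holds for any packet lengths with $\ell_1=1$, $\ell_i\to\infty$, and $\tau(i+1)/\tau(i)\to1$, since these conditions give \eqref{eqCode}. It also holds if the estimates are rounded down instead of up, as suggested in \cite[Remark 4]{vial}. See Appendix \ref{appRemarks}.
\end{rem}

\appendix

\section{Proof of Lemma \ref{lemCount}}\label{appCount}

The rounds counted by $N_k(n,y)$ have distinct values of $s=T_k(t-1)$, and each such $s$ satisfies $g_n(\bar\mu_{k,s},\eta(s))\ge W_t>y$. By Assumption \ref{assMono}, this forces $\bar\mu_{k,s}>x$ or $\eta(s)<S_n(x,y)$. Therefore
\[
\E N_k(n,y)\le\sum_{s=1}^\infty\P(\bar\mu_{k,s}>x)+\big|\{s\in\N:\eta(s)<S_n(x,y)\}\big| .
\]
For large $s$, \eqref{eqCode} gives $\epsilon_s\le(x-\mu_k)/2$ and $\eta(s)\ge s/2$, so $\P(\bar\mu_{k,s}>x)\le e^{-s(x-\mu_k)^2/4}$ by Proposition \ref{propHoeffding}. The series is thus a finite constant. For any $c>1$, all but finitely many $s$ satisfy $s\le c\,\eta(s)$, so the last term is at most $c\,S_n(x,y)+O(1)$. The lemma follows because $S_n(x,y)\to\infty$. \qed

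\section{Proof of Lemma \ref{lemOptimism}}\label{appOptimism}

Suppose $W_t\le y$, and put $r=\eta(T_1(t-1))$. Since estimates are rounded up, $g_t(\hat\mu_{1,r},r)\le y$. By \eqref{eqKey}, $\hat\mu_{1,r}$ lies in the compact set
\[
C_r=\{x\in[0,y]: r\,d(x,y)\ge\log f(t)\}.
\]
For any fixed $r$ with $C_r\ne\emptyset$, let $x=\max C_r$. Propositions \ref{propKL} and \ref{propHoeffding} give
\[
\P(\hat\mu_{1,r}\in C_r)\le e^{-r\,d(x,\mu_1)}\le e^{-r\,d(x,y)-r\,d(y,\mu_1)}\le e^{-r\,d(y,\mu_1)}/f(t).
\]
The right side is summable over $r$ and $t$, since $d(y,\mu_1)>0$ and $\sum_t1/f(t)<\infty$. \qed

\section{Proof of Lemma \ref{lemLower}}\label{appLower}

Put $y=\mu_1+\delta$ and $m=\ceil{(1-\delta)n}$, with $n$ large enough that $m>K$. Apply Lemma \ref{lemCount} to every arm, with $x=\mu_1+\delta/2$. By Assumption \ref{assSublinear}, the expected number of rounds $K<t\le n$ with $W_t>y$ is $o(n)$. The set $\{m,\dots,n\}$ has at least $\delta n$ elements. By Markov's inequality, with probability $1-o(1)$ it contains a round $t$ with $W_t\le y$. For $s=T_k(t-1)$, we then have
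\[
g_m(\bar\mu_{k,s},\eta(s))\le W_t\le y .
\]
By \eqref{eqKey}, $s\ge\eta(s)\ge\log f(m)/d(0,y)$, a deterministic bound that tends to infinity. The strong law and \eqref{eqCode} give $\bar\mu_{k,s'}\to\mu_k$ almost surely as $s'\to\infty$. So with probability $1-o(1)$, we have $\bar\mu_{k,s'}\ge\mu_k-\delta$ for every $s'\ge\log f(m)/d(0,y)$. When both events occur, $g_m(\mu_k-\delta,\eta(s))\le y$, and hence $T_k(n)\ge\eta(s)\ge S_m(\mu_k-\delta,y)$. \qed

\section{Proof of Theorem \ref{thmMain}}\label{appMain}

Fix $k\ge2$ and $0<\delta<\min\{\mu_k,1-\mu_1,\Delta_k/2\}$, and set
\[
L_n=S_{\ceil{(1-\delta)n}}(\mu_k-\delta,\mu_1+\delta),\qquad U_n=S_n(\mu_k+\delta,\mu_1-\delta).
\]
Since $T_k(n)\le1+N_k(n,\mu_1-\delta)+|\{t>K:W_t\le\mu_1-\delta\}|$ and $U_n\to\infty$, the three lemmas give
\begin{equation}\label{eqSandwich}
(1-o(1))\,L_n\le\E T_k(n)\le(1+o(1))\,U_n .
\end{equation}
The same bounds hold for $\E\tilde T_k(n)$. Thus $\E T_k(n)/\E\tilde T_k(n)$ and its reciprocal both have upper limit at most $\lim_nU_n/L_n$, which tends to $1$ as $\delta\to0$ by Assumption \ref{assCont}. This proves the first claim, and the second follows from \eqref{eqRegret}. \qed

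\section{Details for Remarks \ref{remEndpoint} and \ref{remCodes}}\label{appRemarks}

Nothing in this appendix is used in the proof of Theorem \ref{thmMain}.

\paragraph{Rewards with no atom at zero.}
Suppose Assumption \ref{assUpper} is known only for $x>0$. Redefine $g_t(0,s)$ as $z=\inf_{x>0}g_t(x,s)$, which preserves the other assumptions. If $z<y<1$, then \eqref{eqKey} for small $x>0$ gives $s\,d(0,y)\ge\log f(t)$. Letting $y\downarrow z$ yields Assumption \ref{assUpper} at $0$. If no $\nu_k$ has an atom at $0$, then almost surely neither policy evaluates $g$ at $0$, so Theorem \ref{thmMain} holds for the original $g$.

\paragraph{The endpoint is needed in general.}
Let $K=2$, let $\nu_1$ be uniform on $[1/2,1]$, let $\nu_2$ be Bernoulli$(1/2)$, and break ties in favor of arm $1$. The function $h_t(x,s)=x+\sqrt{2\log(t+1)/s}$ satisfies all five assumptions: use Pinsker's inequality $d(p,q)\ge2(p-q)^2$ and the formula $S_t(x,y)=\ceil{2\log(t+1)/(y-x)^2}$. Under $h$, \eqref{eqSandwich} shows that $\E T_2(n)$ and $\E\tilde T_2(n)$ are both $(32+o(1))\log n$. By Lemma \ref{lemLower}, the event $\{X_{2,1}=0\}$ contributes at least $(16-o(1))\log n$ to the latter.

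Now let $g$ agree with $h$ for $x>0$, and set $g_t(0,s)=t/(2(t+1)s)$. Then $g$ satisfies the assumptions as printed in \cite{vial}, even with strict monotonicity. The one-bit policy is unchanged, because its estimates are positive. The full-reward policy changes only on $\{X_{2,1}=0\}$, where the index of arm $2$ stays below $1/2$ and that arm is never pulled again. The regret ratio for $g$ therefore has lower limit at least $2$.

\paragraph{Rounding in either direction.}
Weaken the last condition in \eqref{eqCode} to $|\bar\mu_{k,s}-\hat\mu_{k,\eta(s)}|\le\epsilon_s$. Only the proof of Lemma \ref{lemOptimism} is affected. By Proposition \ref{propKL} and uniform continuity, there is an $s_0$ such that, for all $s\ge s_0$ and $x\in[0,y]$,
\[
x+\epsilon_s\le\mu_1,\qquad d(x+\epsilon_s,\mu_1)\ge d(x,y)+d(y,\mu_1)/2 .
\]
The event $g_t(\bar\mu_{1,s},\eta(s))\le y$ implies $\bar\mu_{1,s}\in C_{\eta(s)}$, and so $\hat\mu_{1,\eta(s)}\le\max C_{\eta(s)}+\epsilon_s$. For $s\ge s_0$, its probability is thus at most $e^{-\eta(s)d(y,\mu_1)/2}/f(t)$, which is summable over $s$ and $t$. For $s<s_0$, the event is empty once $t$ is large, by \eqref{eqKey}.

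\section{Existing results}

\begin{prop}\label{propKL}
If $0\le p\le q\le r<1$, then $d(p,r)\ge d(p,q)+d(q,r)$. Since $d\ge0$, each term on the right is at most $d(p,r)$.
\end{prop}
\begin{proof}
The case $q=0$ is trivial. Otherwise, the two sides differ by $(q-p)\log\frac{r(1-q)}{q(1-r)}\ge0$.
\end{proof}

\begin{prop}\label{propHoeffding}
Let $Z$ be the average of $r$ i.i.d.\ random variables in $[0,1]$ with mean $\mu\in(0,1)$. Then $\P(Z\le x)\le e^{-r\,d(x,\mu)}$ for $0\le x\le\mu$, and $\P(Z\ge\mu+a)\le e^{-2ra^2}$ for $a>0$.
\end{prop}
\begin{proof}
This is \cite[Theorem 1]{hoeffding}, applied to $1-Z$ and to $Z$. The endpoint cases follow by continuity.
\end{proof}

\end{document}
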